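# $\mathcal B^4$ Revisited: A Short Proof of the Approximation Error Bound with Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal B^4$ strategy of Chen et al. chooses among generated programs, using generated tests, by replacing four unknown priors with Beta priors. Its main guarantee bounds the resulting error by four total variation distances, weighted by unspecified constants in $(0,1)$. We prove this guarantee by subtracting the mass that the true and assumed priors share. The argument evaluates no Beta integral, makes no factor-by-factor comparison, and invokes no stability theorem. It shows that all four constants can be $1/2$, whether or not the scores are renormalized to sum to one. We also show that this value is optimal.

## 1 Introduction

A code generator often returns several candidate programs, and the only tests available for choosing among them may be generated too. Chen et al. [4] model the correctness of programs and tests with four Bernoulli parameters. The exact posterior depends on the unknown priors of these parameters, so their strategy $\mathcal B^4$ substitutes Beta priors. The main theorem of their paper [4, Theorem 1] bounds the cost of this substitution.

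The score is a product of four integrals, which invites an analysis of each integral followed by a recombination of the errors. In this work, we show that this structure can be ignored. After the shared mass is removed from the two priors, the two remainders have the same small total mass. The error is the difference between the integrals of one bounded function against these remainders.

Our contributions are as follows:

- **Short Proof.** We prove the theorem in two elementary steps, with all constants equal to $1/2$.
- **Normalization.** The same argument covers both ways of turning the score into an estimated posterior.
- **Optimality.** We show that $1/2$ cannot be lowered, and we find the best data-dependent constants for the score error.

Removing shared mass is the classical idea behind maximal coupling [8]. Our contribution is its application to this theorem, not the idea itself.

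## 2 Preliminaries

*Notations.* The index $k$ ranges over $\{1,0,x,y\}$, and $\theta=(\theta_1,\theta_0,\theta_x,\theta_y)\in[0,1]^4$. We write $\mathrm B$ for the Beta function and set $0^0=1$.

### 2.1 Problem Definition

We recall the model of [4]. There are $N\ge1$ programs and $M\ge1$ tests. Given $\theta$, their correctness labels $X_i\sim\mathrm{Bernoulli}(\theta_x)$ and $Y_j\sim\mathrm{Bernoulli}(\theta_y)$ are all independent. Given also the labels, the entries of the passing matrix are independent. They satisfy $E_{ij}=Y_j$ if $X_i=1$, and $E_{ij}\sim\mathrm{Bernoulli}(\theta_{Y_j})$ if $X_i=0$.

Fix an observed matrix $\mathbf E$ and a labeling $\mathbf z=(\hat{\mathbf x},\hat{\mathbf y})$. Then

$$
P(\mathbf z,\mathbf E\mid\theta)=P_1\prod_k\theta_k^{n_k}(1-\theta_k)^{m_k-n_k}. \tag{1}
$$

Here $m_k$ counts the Bernoulli trials governed by $\theta_k$ under $\mathbf z$, and $n_k$ counts their successes. The factor $P_1$ is $1$ if $\mathbf z$ is *consistent*, meaning that each row of $\mathbf E$ labeled correct equals $\hat{\mathbf y}$. Otherwise it is $0$.

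As in the factorization of [4, Eqs. (6)–(7)], the four parameters are independent. Let $p_k$ be the true prior density of $\theta_k$, and let $q_k$ be its assumed $\mathrm{Beta}(\alpha_k,\beta_k)$ density. Densities may be taken with respect to any common dominating measure, so atoms are allowed. Put $p=\prod_kp_k$ and $q=\prod_kq_k$. For an event $A$ concerning the labels and the matrix, define

$$
P(A)=\int P(A\mid\theta)\,p,\qquad Q(A)=\int P(A\mid\theta)\,q .
$$

We assume $P(\mathbf E)>0$, while $Q(\mathbf E)>0$ always holds. The $\mathcal B^4$ score, with its normalizing constants, is by definition

$$
Q(\mathbf z,\mathbf E)=P_1\prod_k\frac{\mathrm B(n_k+\alpha_k,\;m_k-n_k+\beta_k)}{\mathrm B(\alpha_k,\beta_k)} .
$$

The total variation distance [11] between the two priors of $\theta_k$ is

$$
\Delta_k=\frac12\int|p_k-q_k|=1-\int\min(p_k,q_k), \tag{2}
$$

where the second equality follows from $2\min(a,b)=a+b-|a-b|$.

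The theorem of Chen et al. states that the error $\Delta$ of the estimated posterior satisfies

$$
\Delta\le\frac{2}{P(\mathbf E)}\sum_kc_k\Delta_k\qquad\text{for some constants }0<c_k<1. \tag{3}
$$

The score must be divided by an evidence term, since otherwise the error would not vanish when $p=q$. The statement in [4] leaves this divisor implicit. We therefore treat both choices, the *score error* and the *posterior error*:

$$
\Delta^{\mathrm{sc}}=\left|P(\mathbf z\mid\mathbf E)-\frac{Q(\mathbf z,\mathbf E)}{P(\mathbf E)}\right|,
\qquad
\Delta^{\mathrm{po}}=\left|P(\mathbf z\mid\mathbf E)-\frac{Q(\mathbf z,\mathbf E)}{Q(\mathbf E)}\right|.
$$

### 2.2 Existing Approaches

There are two standard routes to a bound like (3).

The first compares the four factors separately. It bounds the change in each integral, telescopes the difference of the two products, and estimates the leftover factors. It must then check that the resulting coefficients are strictly below $1$. This route relies on the product form (1). The function $P(\mathbf E\mid\theta)$ is a sum of such products, so $\Delta^{\mathrm{po}}$ needs a further argument.

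The second chains general theorems. Subadditivity of total variation over products and the data processing inequality [7, Eq. (4) and Lemma 1] together handle $\Delta^{\mathrm{sc}}$. For $\Delta^{\mathrm{po}}$ one adds a posterior stability theorem. That of Sprungk [10, Theorem 8] has Lipschitz constant $2/P(\mathbf E)$, which corresponds to $c_k=1$ and just misses (3).

This leads to two research questions (RQs):

- *RQ1: Can one direct argument prove (3) for both errors?*
- *RQ2: How small can the constants be?*

## 3 Methodology

### 3.1 Error Bound

**Theorem 1 (Approximation error bound).** *Let $\delta=1-\prod_k(1-\Delta_k)$. For both $\Delta=\Delta^{\mathrm{sc}}$ and $\Delta=\Delta^{\mathrm{po}}$,*

$$
\Delta\le\frac{\delta}{P(\mathbf E)}\le\frac{\Delta_1+\Delta_0+\Delta_x+\Delta_y}{P(\mathbf E)} .
$$

*In particular, (3) holds with $c_1=c_0=c_x=c_y=1/2$.*

*Proof.* **Writing the error as one integral.** Take $s=0$ for $\Delta^{\mathrm{sc}}$ and $s=Q(\mathbf z\mid\mathbf E)$ for $\Delta^{\mathrm{po}}$, and let

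$$
h(\theta)=P(\mathbf z,\mathbf E\mid\theta)-s\,P(\mathbf E\mid\theta).
$$

Then $P(\mathbf E)\,\Delta=\left|\int hp-\int hq\right|$. In the first case this is the definition, and in the second it holds because $\int hq=0$. Since $0\le P(\mathbf z,\mathbf E\mid\theta)\le P(\mathbf E\mid\theta)\le1$, we have $-s\le h\le1-s$.

**Removing the shared mass.** Let $r=\prod_k\min(p_k,q_k)$. By (2), $\int r=1-\delta$, so $p-r$ and $q-r$ are nonnegative and each has mass $\delta$. Thus $\int h(p-r)$ and $\int h(q-r)$ both lie in $[-s\delta,(1-s)\delta]$, and

$$
P(\mathbf E)\,\Delta=\left|\int h(p-r)-\int h(q-r)\right|\le\delta\le\sum_k\Delta_k . \tag{4}
$$

The last inequality is the union bound for four independent events of probabilities $\Delta_k$. ∎

> **Answer to RQ1:** Subtracting the shared mass proves (3) for both errors, with every constant equal to $1/2$.

### 3.2 Further Analysis of the Proof

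**What the proof uses.** Neither formula (1) nor the Beta form of $q$ appears in the proof. It therefore applies to any likelihood for discrete observations and any number of independent parameters. The event that the labeling is $\mathbf z$ can also be replaced by any other event, such as $\{X_i=1\}$. Hence $\delta/P(\mathbf E)$ bounds the total variation distance between the two entire posteriors on labelings.

**A running example.** Let $N=M=1$ and $\mathbf E=(1)$, and let $\mathbf z$ label both the program and the test correct. Take all priors uniform, except that $p_0(u)=2(1-u)$. Then

$$
\delta=\Delta_0=\tfrac14,\qquad P(\mathbf z,\mathbf E)=Q(\mathbf z,\mathbf E)=\tfrac14,\qquad P(\mathbf E)=\tfrac{11}{24},\qquad Q(\mathbf E)=\tfrac12 .
$$

So $\Delta^{\mathrm{sc}}=0$, whereas $\Delta^{\mathrm{po}}=1/22$. A labeling can thus have an exact score and an inexact posterior. The term $s\,P(\mathbf E\mid\theta)$ in $h$ accounts for this effect without widening the interval that contains the values of $h$.

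## 4 Theoretical Analysis

We now turn to RQ2. The proofs are in Appendix A, and Theorem 1 does not depend on them. Define

$$
L=\max_\theta P(\mathbf z,\mathbf E\mid\theta),\qquad L'=\max_\theta P(\mathbf E\mid\theta),
$$

so that $L\le L'\le1$. By (1), $L$ is obtained by setting $\theta_k=n_k/m_k$ whenever $m_k\ge1$.

**Theorem 2 (Data-dependent constants).** *We have*

$$
\Delta^{\mathrm{sc}}\le\frac{L\,\delta}{P(\mathbf E)},\qquad \Delta^{\mathrm{po}}\le\frac{L'\,\delta}{P(\mathbf E)} .
$$

*In the first bound, any $\Delta_k$ with $m_k=0$ may be replaced by $0$.*

**Theorem 3 (Optimality).**

1. *Let $\mathbf z$ be consistent. Fix $t_k\in[0,1)$, with $t_k=0$ whenever $m_k=0$. Over all true priors and Beta priors with $\Delta_k=t_k$ for every $k$,*

$$
\sup\;P(\mathbf E)\,\Delta^{\mathrm{sc}}=L\Big(1-\prod_k(1-t_k)\Big).
$$

2. *For every $N$ and $M$, and for either error, (3) fails for some instance if all four constants equal a fixed $c<1/2$.*

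Apply part 1 with a single nonzero $t_k$. If (3) holds for $\Delta^{\mathrm{sc}}$ with constants depending only on $\mathbf z$ and $\mathbf E$, then $c_k\ge L/2$ whenever $m_k\ge1$. Theorem 2 therefore implies every version of (3) for the score error with such constants.

> **Answer to RQ2:** The best common constant is $1/2$. For the score error of a given consistent labeling, the best constant is $L/2$.

## 5 Discussion

### 5.1 Limitations

**Small evidence.** Like (3), Theorem 1 says little when $P(\mathbf E)$ is much smaller than the prior errors. Theorem 2 reduces this loss. Theorem 3 lets the Beta hyperparameters vary, so better bounds may exist for a fixed choice of them.

**At least one correct program.** Chen et al. are interested in instances with a correct program, but their formulas do not condition on this event. We follow their formulas. To condition on it, replace the event $\{E=\mathbf E\}$ by $\{E=\mathbf E,\ X\ne0\}$ throughout Section 3.1, including the denominators, and assume it has positive probability. The proof is unchanged.

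### 5.2 Threats to Validity

The original proof is in an online appendix [5] that we could not consult. Our claim of simplicity therefore rests on the comparison with the routes in Section 2.2, and not on a line-by-line comparison with that appendix. The result does not depend on its conventions: we cover both normalizations, and defining total variation without the factor $1/2$ would only weaken (3).

## 6 Related Work

**Selection with generated tests.** CodeT [3] ranks groups of programs by their agreement on tests, and $\mathcal B^4$ [4] gives a Bayesian treatment of the same task. The other theorems of [4] concern heuristic baselines and are outside our scope. Menet et al. [9] view selection rules as estimators of correctness. Cai [2] studies exact inference in the $\mathcal B^4$ model under given Beta priors, whereas we study the error caused by the priors themselves.

**Total variation of products.** Identity (2) is due to Scheffé [11, Lemma 2.1]. The estimate $1-\prod_k(1-\Delta_k)$ for the distance between product measures is known; see [7] and the references there. The second step of our proof is the classical shared-mass argument for that estimate [8], applied directly to $h$.

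**Stability of posteriors.** Sprungk [10] proves Lipschitz dependence of the posterior on the prior, and Cvetković and Lie [6] refine these bounds and add lower bounds. Arratia and Tavaré [1, Section 7] bound the effect of conditioning on total variation. Centering a function at its mean, as in our first step, is a standard device.

## 7 Conclusion and Future Work

The $\mathcal B^4$ error bound follows from writing the error as one integral and removing the mass shared by the two priors. This gives the optimal common constant $1/2$ under both normalizations. We have not determined the best data-dependent constants for the posterior error, or the best constants for the particular hyperparameters used in [4].

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 2

For the score error, $h$ takes values in $[0,L]$. For the posterior error, it takes values in $[-sL',(1-s)L']$. Using these intervals in the second step of the proof of Theorem 1 replaces $\delta$ in (4) by $L\delta$ and $L'\delta$, respectively.

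If $m_k=0$ and $s=0$, then $h$ does not depend on $\theta_k$. Replacing $p_k$ by $q_k$ then leaves $\int hp$ unchanged and makes $\Delta_k=0$. ∎

### A.2 Proof of Theorem 3

**Part 1.** The upper bound is Theorem 2. For the lower bound, let $g_k(u)=u^{n_k}(1-u)^{m_k-n_k}$, and let $u_k$ maximize $g_k$ on $[0,1]$. For $\tau>0$, take the assumed prior of $\theta_k$ to be

$$
\nu_k=\mathrm{Beta}\big(1+\tau u_k,\;1+\tau(1-u_k)\big).
$$

As $\tau\to\infty$, its mean tends to $u_k$ and its variance tends to $0$. Since each $g_k$ is continuous, $Q(\mathbf z,\mathbf E)\to\prod_kg_k(u_k)=L$.

If $m_k=0$, take the true prior to be $\nu_k$. Otherwise, $g_k$ vanishes at some endpoint $w_k\in\{0,1\}$. Take the true prior to be the mixture of $\nu_k$, with weight $1-t_k$, and the point mass at $w_k$, with weight $t_k$.

Because $\nu_k$ has no atoms, $\Delta_k=t_k$. Because $g_k(w_k)=0$, formula (1) gives

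$$
P(\mathbf z,\mathbf E)=Q(\mathbf z,\mathbf E)\prod_k(1-t_k)>0 .
$$

In particular $P(\mathbf E)>0$, and

$$
P(\mathbf E)\,\Delta^{\mathrm{sc}}=Q(\mathbf z,\mathbf E)\Big(1-\prod_k(1-t_k)\Big)\longrightarrow L\Big(1-\prod_k(1-t_k)\Big).
$$

**Part 2.** Let $\mathbf z$ and $\mathbf E$ consist entirely of ones, and take all four assumed priors to be $\mathrm{Beta}(1+\tau,1)$. Fix $t\in(0,1)$. Let the true priors equal the assumed ones, except that the prior of $\theta_x$ is mixed with a point mass at $0$ of weight $t$. Then $\Delta_x=t$, and the other three distances vanish.

Let $\tau\to\infty$. Since $P(\mathbf z,\mathbf E\mid\theta)=\theta_x^N\theta_y^M$, we get $Q(\mathbf z,\mathbf E)\to1$ and $P(\mathbf z,\mathbf E)\to1-t$. Since $P(\mathbf E\mid\theta)\ge\theta_y^M\theta_1^{NM}$, both $P(\mathbf E)$ and $Q(\mathbf E)$ tend to $1$. Both errors therefore tend to $t$, while the right side of (3) tends to $2ct<t$. ∎
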